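# Approximation algorithms for nonconvex programs with few negative eigenvalues

Claude

*Autonomous unpublished manuscript*

Vavasis (1992) showed that a quadratic function with $t$ negative eigenvalues can be approximately minimized over a polytope in time polynomial in the input and $1/\varepsilon$, for fixed $t$. We extend this theorem in two directions.

First, we allow $m$ nonconvex quadratic constraints, which may be violated within the tolerance. We assume that the problem is feasible and that every nonnegative combination of the Hessians has at most $t$ negative eigenvalues. For fixed $t$, the exponent of $1/\varepsilon$ is then $O(\log m)$, whereas Vavasis's method makes it linear in $m$. If the functions are scaled to vary by at most 1 on the polytope, the number of real arithmetic operations is polynomial for fixed $t$ and $\varepsilon$, with $m$ unrestricted.

Second, with linear constraints only, we obtain Vavasis's dependence $\varepsilon^{-t/2}$ for polynomial objectives of every degree that are convex in all but $t$ given variables.

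## 1. Nonconvex programming with few negative eigenvalues

We study the problem

$$\begin{aligned}&\text{minimize}&&f_0(x)\\&\text{subject to}&&f_i(x)\le 0,\quad i=1,\dots,m,\\&&&x\in P.\end{aligned}\tag{1}$$

Here $P=\{x\in\mathbb R^n: Wx\ge b\}$ is compact and may have any number of facets. Except in Theorem 3, the functions are quadratic: $f_i(x)=x^{\mathrm T}H_ix+h_i^{\mathrm T}x+c_i$, with $H_i$ symmetric. We assume that (1) is feasible and write $f^*$ for its optimal value. The *index* of a symmetric matrix is its number of negative eigenvalues.

For $m=0$ the problem is NP-hard even when $H_0$ has index one (Pardalos and Vavasis, 1991). If $H_0$ has index $t$, Vavasis (1992) approximates it with $\lceil n(n+1)/\sqrt\varepsilon\rceil^t$ convex quadratic programs. Del Pia (2026) recently obtained a polynomial-time version on a Turing machine, allowing a fixed number of integer variables. Luo, Bai, Lim and Peng (2019) allow convex quadratic constraints.

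For nonconvex constraints, the algorithms of Barvinok (1993) and Bienstock (2016) are polynomial when the total number of constraints is fixed. One can also apply Vavasis's mesh to the negative eigenspaces of all the $H_i$ at once. If each has index $t$, the mesh has dimension up to $(m+1)t$, so the work is exponential in $m$.

We use the following notion of approximation, which is Vavasis's when $m=0$.

**Definition 1.** Let $R_i=\max_P f_i-\min_P f_i$. A point $x\in P$ is an *$\varepsilon$-approximate solution* of (1) if $f_0(x)\le f^*+\varepsilon R_0$ and $f_i(x)\le\varepsilon R_i$ for $i=1,\dots,m$.

The quantity that replaces the index of $H_0$ is the largest index of a Lagrangian Hessian. Our first main theorem is as follows.

**Theorem 2.** *Let (1) be feasible, with $P$ compact. Suppose we are given $\varepsilon\in(0,1)$ and an integer $t\ge1$ such that*

$$\sum_{i=0}^m\lambda_iH_i\ \text{ has index at most } t\text{ for all }\lambda\ge0.\tag{2}$$

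*Let $\beta=t\log(2t)\log(m+2)$.*

(a) *An $\varepsilon$-approximate solution can be found by solving $(2n/\varepsilon)^{O(\beta)}$ semidefinite programs.*

(b) *If $R_i\le1$ for all $i$, a point $x\in P$ with $f_0(x)\le f^*+\varepsilon$ and $f_i(x)\le\varepsilon$ for $i\ge1$ can be found by solving $(2t/\varepsilon)^{O(t\beta)}$ semidefinite programs and $\mathrm{poly}(n,m)\,(2t/\varepsilon)^{O(t)}$ linear programs.*

The algorithms are deterministic. As in Vavasis (1992), we work with real arithmetic and eigenvalue decompositions. The semidefinite programs have order $n+1$ and need only be solved approximately. The remaining work is one ellipsoidal rounding of $P$ and a polynomial amount of linear algebra per subproblem.

For fixed $t$, both bounds are quasi-polynomial in general, and polynomial if $m$ is fixed. Bound (b) is also polynomial if $\varepsilon$ is fixed and $m$ is arbitrary. This last conclusion is false, unless P = NP, if (2) is assumed only for the individual matrices $H_i$ (see Section 6).

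Condition (2) holds when all the functions are convex along a common subspace of codimension $t$, but it is much weaker than that. For example, it holds whenever $H_i=I-a_ia_i^{\mathrm T}$ with $\|a_i\|^2\le t+1$, by a trace count. This covers margin constraints $|a_i^{\mathrm T}x|\ge\|x\|$ with arbitrary lower-order terms added to the quadratics. Such a family can satisfy (2) with $t=1$ and have no common convex subspace of codimension less than $n/2$. The indices of combinations of quadratics have been used before to study the topology of the feasible set (Agrachev and Lerario, 2012). We know of no earlier approximation algorithm based on (2).

For $m=0$ the exponents in Theorem 2 are larger than Vavasis's. Our second main theorem keeps his exponent and drops the assumption that the objective is quadratic.

**Theorem 3.** *Let $m=0$ and let $P$ be a nonempty rational polytope. Let $f_0(y,z)$ be a rational polynomial of degree at most $d$, with $y\in\mathbb R^t$ and $z\in\mathbb R^{n-t}$, that is convex in $z$ for every $y\in\mathbb R^t$. For rational $\varepsilon\in(0,1)$, an $\varepsilon$-approximate solution can be found on a Turing machine in time*

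$$\lceil 33\,td^2/\sqrt\varepsilon\,\rceil^{t}$$

*times a polynomial in $d$ and the size of the input.*

A quadratic of index $t$ takes this form after a rational diagonalization. Theorem 3 therefore contains Vavasis's theorem, with $n(n+1)$ replaced by $132t$, up to a polynomial factor.

For higher degree, approximation schemes are known in fixed dimension (De Loera, Hemmecke, Köppe and Weismantel, 2008), and the convex case is polynomial (Slot, Steurer and Wiedmer, 2025). Branching on $y$ alone is a classical technique; see Muu and Oettli (1991) and Kannan and Barton (2018). However, freezing $y$ on each cell of a mesh incurs a first-order error and leads to $\varepsilon^{-t}$ cells.

Section 2 contains two lemmas about matrices. Sections 3 and 4 prove the two parts of Theorem 2, and Section 5 proves Theorem 3. Section 6 discusses the hypotheses, and Section 7 lists open questions.

## 2. Two lemmas about matrices

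We write $A[v]=v^{\mathrm T}Av$ and $A\bullet B=\operatorname{tr}(AB)$. The matrix $|A|$ is obtained from $A$ by replacing the eigenvalues with their absolute values. The index of a quadratic form does not increase if we add a positive semidefinite form or compose with a linear map.

If $A\succeq\pm G$ and $\theta>0$, then

$$G[v+u]\le G[v]+\theta A[v]+(1+1/\theta)A[u].\tag{3}$$

This follows by bounding both terms of $4v^{\mathrm T}Gu=G[\sqrt\theta v+u/\sqrt\theta]-G[\sqrt\theta v-u/\sqrt\theta]$.

The first lemma is a one-sided form of the barrier argument of Batson, Spielman and Srivastava (2012).

**Lemma 4.** *Let $N=\sum_ja_ju_ju_j^{\mathrm T}$, where the $u_j$ are unit vectors, $a_j\ge0$ and $\sum_ja_j\le1$. For every integer $K\ge1$ there is a sum $B$ of at most $K$ of the matrices $u_ju_j^{\mathrm T}$, repetitions allowed, such that $I+B\succeq(K/3)N$.*

**Proof.** Assume $N\neq0$. We maintain a matrix $A\succ0$ with $N\bullet A^{-1}\le1$, starting from $A=I$. It suffices to show that these conditions persist when we subtract $N/3$ and add a suitable $u_ju_j^{\mathrm T}$.

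The conditions imply $N\preceq A$, so $E=A-N/3\succeq\frac23A$. Let $Z=N^{1/2}A^{-1}N^{1/2}$ and $Y=N^{1/2}E^{-1}N^{1/2}$. Then $Z\preceq Y$, $\operatorname{tr}Y\le\frac32$ and $Y-Z=ZY/3$. Hence

$$\operatorname{tr}Y\le\operatorname{tr}Z+\tfrac13\operatorname{tr}Y^2.$$

By the Sherman–Morrison formula,

$$N\bullet(E+u_ju_j^{\mathrm T})^{-1}=\operatorname{tr}Y-\frac{(E^{-1}NE^{-1})[u_j]}{1+E^{-1}[u_j]}.$$

With weights $a_j$, the numerators add up to $\operatorname{tr}Y^2$ and the denominators to at most $\frac52$. For some $j$ the fraction is therefore at least $\frac13\operatorname{tr}Y^2$, and the left-hand side is at most $\operatorname{tr}Z\le1$. □

Next we need a measure of nonconvexity. For $Q\succ0$, let $-\mu_1\le-\mu_2\le\cdots$ be the negative eigenvalues of $Q^{-1/2}HQ^{-1/2}$. Define

$$\nu(H,Q)=\max_j j\mu_j,$$

with $\nu=0$ if $H\succeq0$. Equivalently, $\nu(H,Q)$ is the largest value of $\alpha\dim V$ such that $H[v]\le-\alpha Q[v]$ on the subspace $V$. Thus $\nu$ is nonincreasing in $Q$, and $\nu(H,Q/s)=s\,\nu(H,Q)$.

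The next lemma is the key use of (2). It says that in a family satisfying (2), the absolute values of the other members nearly cancel the nonconvexity of each member, with only $O(t)$ exceptions.

**Lemma 5.** *Suppose that every nonnegative combination of the symmetric matrices $G_0,\dots,G_k$ has index at most $t$, and that $\nu(G_s,I)\le1$ for each $s$. Let $Q_s=I+\sum_{r\ne s}|G_r|$ and $c\in(0,1]$. Then $\nu(G_s,Q_s)\ge c$ for at most $288t/c^2$ subscripts $s$.*

**Proof.** Call these subscripts exceptional, and let $e$ be their number. For exceptional $s$ there is a subspace of some dimension $d_s\ge1$ on which $G_s[v]\le-(c/d_s)Q_s[v]$. Let $V_s$ consist of the vectors of this subspace orthogonal to the eigenvectors of the $\lfloor d_s/2\rfloor$ lowest eigenvalues of $G_s$. Then $d_s/2\le\dim V_s\le d_s$.

Write $|G_s|=G_s+2N_s$. Since $\nu(G_s,I)\le1$, we have $N_s[v]\le(2/d_s)\|v\|^2$ on $V_s$. Consequently,

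$$d_sG_s[v]\le-c\,Q_s[v],\qquad d_s|G_s|[v]\le4Q_s[v]\qquad(v\in V_s).\tag{4}$$

Take any set $S$ of exceptional subscripts. Let $V$ be the space of tuples $(v_s)_{s\in S}$ with $v_s\in V_s$, with squared norm $\sum_sQ_s[v_s]$. Define two quadratic forms on $V$:

$$\Phi=\sum_{s\in S}d_sG_s\Big[\sum_{r\in S}v_r\Big],\qquad\Psi=\sum_{s\in S}d_s|G_s|\Big[\sum_{r\in S\setminus\{s\}}v_r\Big].$$

By hypothesis, $\Phi$ has index at most $t$. From (3) with $\theta=c/8$ and (4),

$$\Phi\le-\frac c2\sum_{s\in S}Q_s[v_s]+\frac9c\Psi.$$

So $\Phi$ is negative definite on the span of the eigenvectors of $\Psi$ with eigenvalue less than $c^2/18$. As $\Psi$ is positive semidefinite, this gives

$$t\ge\dim V-(18/c^2)\operatorname{tr}\Psi.\tag{5}$$

Let $\tau_{sr}$ be the sum of $|G_s|[v]$ over a $Q_r$-orthonormal basis of $V_r$. Then $\operatorname{tr}\Psi=\sum d_s\tau_{sr}$, summed over distinct $r,s\in S$. The definition of $Q_r$ gives $\sum_{s\ne r}\tau_{sr}\le d_r$.

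Now put each exceptional $s$ in $S$ independently with probability $p/d_s$, where $p=c^2/72$. The expectation of $\dim V$ is at least $pe/2$, and that of $\operatorname{tr}\Psi$ is at most $p^2e$. Taking expectations in (5) gives $t\ge pe/4$. □

## 3. Quadratic constraints: Proof of Theorem 2(a)

Both parts of Theorem 2 reduce to the following normalized statement.

**Theorem 6.** *In the setting of Theorem 2, suppose that $P$ lies in the unit ball and $H_i\succeq-I$ for all $i$. For $\eta\in(0,1)$, a point $x\in P$ with $f_0(x)\le f^*+\eta$ and $f_i(x)\le\eta$ for $i\ge1$ can be found by solving $(2/\eta)^{O(\beta)}$ semidefinite programs.*

The algorithm builds a tree of ellipsoids. Along one branch, the ellipsoids contain a fixed target point, and a weighted average of the nonconvexities is roughly halved at each step. The weights are the multipliers at the target. The algorithm does not know them, but a step requires only $O(t\log 2t)$ of the constraints, and these can be enumerated. The update of the ellipsoid resembles operator scaling (Gurvits, 2004). Its analysis uses a leave-one-out argument like that of Cohen et al. (2015).

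We fix the following parameters, with no attempt to optimize constants:

$$\xi=\eta/3,\qquad\sigma=\xi^2/33,\qquad k=288\cdot10^9\,t,\qquad K=\lceil3k(1+\ln t)\rceil.$$

Let $g_i(x)=f_i(x)+\xi(\|x\|^2-1)$, so that $f_i-\xi\le g_i\le f_i$ on $P$. The target $x^*$ is an optimal solution of (1) with the $g_i$ in place of the $f_i$. Put $\phi_0=g_0(x^*)\le f^*$ and $\phi_i=0$ for $i\ge1$.

The point $x^*$ minimizes $\max_i(g_i-\phi_i)$ over $P$, with value zero. Apply the minimax theorem to the directional derivatives of the active functions. It gives weights $\lambda_i\ge0$ with sum 1, supported where $g_i(x^*)=\phi_i$, such that $\sum_i\lambda_i\nabla g_i(x^*)^{\mathrm T}(x-x^*)\ge0$ on $P$. A subscript $\lambda$ will denote an average with these weights. Since the $g_i$ are quadratic,

$$\sum_i\lambda_i(g_i(x)-\phi_i)\ge(H_\lambda+\xi I)[x-x^*]\qquad(x\in P).\tag{6}$$

For $G\succ0$ and $z\in\mathbb R^n$, consider the relaxation

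$$\begin{aligned}&\text{minimize}&&g_0(x)+(H_0+\xi I)\bullet\Sigma\\&\text{subject to}&&g_i(x)+(H_i+\xi I)\bullet\Sigma\le0,\quad i=1,\dots,m,\\&&&G[x-z]+G\bullet\Sigma\le2,\quad x\in P,\quad\Sigma\succeq0.\end{aligned}\tag{7}$$

In the variables $x$ and $\Sigma+xx^{\mathrm T}$ this is a semidefinite program, the relaxation of Shor (1987). We require $x\in P$ and $\Sigma\succeq0$, but allow an error $\sigma$ in the objective and the other constraints.

Suppose that $G[x^*-z]\le2$. Then $(x^*,0)$ is feasible for (7), so the computed solution satisfies

$$g_i(x)+(H_i+\xi I)\bullet\Sigma\le\phi_i+\sigma,\qquad i=0,\dots,m.\tag{8}$$

Let $D=(x-x^*)(x-x^*)^{\mathrm T}+\Sigma$. Average (8) and use (6), and note that $G[x-x^*]\le2G[x-z]+2G[z-x^*]$. We obtain

$$(H_\lambda+\xi I)\bullet D\le\sigma,\qquad G\bullet D\le10.\tag{9}$$

We now describe the tree. A node is a pair $(Q,y)$ with $Q\succ0$. It is *valid* if $Q[x^*-y]\le1$. The root $(I,0)$ is valid.

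At a node, let $-\mu_{ij}$ be the negative eigenvalues of $Q^{-1/2}H_iQ^{-1/2}$, with orthonormal eigenvectors $\hat u_{ij}$. Define

$$u_{ij}=Q^{1/2}\hat u_{ij},\qquad N_i=\sum_j\mu_{ij}u_{ij}u_{ij}^{\mathrm T},\qquad A_i=H_i+2N_i,\qquad\omega_i=\nu(H_i,Q)+k\sigma.$$

Thus $H_i+N_i\succeq0$ and $Q^{-1/2}A_iQ^{-1/2}=|Q^{-1/2}H_iQ^{-1/2}|$. The children of the node arise from all outcomes of three choices.

1. Choose a sum $B$ of at most $K$ matrices $u_{ij}u_{ij}^{\mathrm T}$, repetitions allowed, and set $G=Q+B$.
2. Choose $z$ from the net described below. Solve (7), abandoning this choice if it is infeasible, and record the resulting $x$ as a *candidate*.
3. Choose subscripts $i_1,\dots,i_k$, set $Q^+=Q+\sum_{s=1}^kA_{i_s}/\omega_{i_s}$, and create the child $(Q^+/100,\,x)$.

To define the net, use coordinates in which $Q=I$. The positive eigenvalues $b_j$ of $B$ then have number and sum at most $K$. Let $e_j$ be corresponding orthonormal eigenvectors, and let $s_j=(K(1+b_j))^{-1/2}$. The net consists of the points $y+\sum_jq_js_je_j$, where $q$ is an integer vector with $\|q\|_1\le2K$. It has at most $2^K\binom{3K}{K}\le16^K$ points.

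If the node is valid, round $e_j^{\mathrm T}(x^*-y)/s_j$ toward zero to get $q_j$. The Cauchy–Schwarz inequality gives $\|q\|_1\le\sqrt2K$, and the resulting net point satisfies $G[x^*-z]\le2$.

We measure progress by $\omega=\sum_i\lambda_i\omega_i$.

**Lemma 7.** *At a valid node, some solution $(x,\Sigma)$ computed in step 2 satisfies (8) and $\xi\operatorname{tr}\Sigma\le11\omega/k$. Moreover, some child is valid and has progress measure at most $\omega/2+k\sigma$.*

**Proof.** Since $\mu_{ij}\le\omega_i/j$ and $j\le t$, we have $\sum_{i,j}\lambda_i\mu_{ij}\le(1+\ln t)\omega$. Apply Lemma 4 to $Q^{-1/2}N_\lambda Q^{-1/2}/((1+\ln t)\omega)$. It gives a choice in step 1 with $N_\lambda\preceq(\omega/k)G$. In step 2 take $z$ with $G[x^*-z]\le2$.

Then (8) and (9) hold, and $N_\lambda\bullet D\le10\omega/k$. As $\sigma\le\omega/k$,

$$(H_\lambda+N_\lambda)\bullet D+\xi\operatorname{tr}D\le11\omega/k.$$

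Both terms on the left are nonnegative. This proves the first claim, and it also gives

$$A_\lambda[x-x^*]\le21\omega/k,\qquad Q[x-x^*]\le10.\tag{10}$$

For step 3, draw $i_0,i_1,\dots,i_k$ independently, taking the value $i$ with probability $\lambda_i\omega_i/\omega$. Form $Q^+$ from $i_1,\dots,i_k$. By (10), the expectation of $Q^+[x-x^*]$ is at most $31$.

Next apply Lemma 5 to $G_s=Q^{-1/2}H_{i_s}Q^{-1/2}/\omega_{i_s}$, with $c=10^{-3}$. By symmetry, the subscript $0$ is exceptional with probability at most $288t/(c^2(k+1))<10^{-3}$. Also,

$$\nu(G_0,Q_0)=\nu(H_{i_0},Q^+)/\omega_{i_0}\le1$$

for every outcome. The expectation of this quantity is therefore at most $1/500$. Averaging over $i_0$ first, we see that $\sum_i\lambda_i\nu(H_i,Q^+)$ has expectation at most $\omega/500$.

By Markov's inequality, the two conditions

$$Q^+[x-x^*]\le100,\qquad\sum_i\lambda_i\nu(H_i,Q^+)\le\omega/200$$

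fail with probabilities at most $0.31$ and $0.4$. Some choice satisfies both, and it gives the required child. □

**Proof of Theorem 6.** Process all nodes of depth at most $T=\lceil\log_2(1/\sigma)\rceil$. Among the candidates with $f_i(x)\le\eta$ for all $i\ge1$, return one that minimizes $f_0$.

At the root, $\omega\le t+k\sigma$. By Lemma 7, some valid node at depth $T$ has $\omega\le2^{-T}t+2k\sigma\le3k\sigma$. One of its candidates therefore satisfies (8) with $\operatorname{tr}\Sigma\le33\sigma/\xi=\xi$. Since $H_i\succeq-I$,

$$f_i(x)\le g_i(x)+\xi\le\phi_i+\sigma+2\xi\le\phi_i+\eta\qquad(i=0,\dots,m).$$

So the returned point has the required properties.

The number of choices at a node is at most

$$\binom{(m+1)t+K}{K}\cdot16^K\cdot(m+1)^k=(m+2)^{O(K)}=2^{O(\beta)},$$

where we used $K\ge t$. As $T=O(\log(2/\eta))$, the bound follows. □

The programs (7) are not badly scaled. We have $Q\succeq100^{-T}I$ at every processed node, and each step multiplies $\|Q\|$ by at most $1+100^T\max_i\|H_i\|/\sigma$. The ellipsoid method therefore reaches the required accuracy in polynomially many operations.

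**Proof of Theorem 2(a).** Restricting to the affine hull of $P$ preserves (2), so assume that $P$ is full dimensional. Let $\kappa=(n+1)\sqrt n$. One can compute in polynomial time an affine change of variables after which

$$\{x:\|x\|\le1/\kappa\}\subset P\subset\{x:\|x\|\le1\}\tag{11}$$

(Lovász, 1986; this is also Vavasis's first step).

Constant functions need no attention. Scale each other $f_i$ so that $\max(\|H_i\|,\|h_i\|)=1$, where $\|H_i\|$ is the spectral norm. Evaluating $f_i$ at $0$ and at two opposite points of the inner ball shows that $R_i\ge1/\kappa^2$. Now apply Theorem 6 with $\eta=\varepsilon/\kappa^2$. □

## 4. Quadratic constraints: Proof of Theorem 2(b)

The factor $n$ in part (a) comes from the ball in (11). We remove it by constructing a different ellipsoid from at most $t$ of the functions.

Assume (11) and $t\le n$, and let $C=P-P$. This set is symmetric, contains $P$, and lies between the balls of radii $2/\kappa$ and $2$. The identity

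$$f_i(x)+f_i(x')-2f_i\big(\tfrac12(x+x')\big)=\tfrac12H_i[x-x']$$

shows that $|H_i[v]|\le4$ on $C$. In particular, $\|H_i\|\le\kappa^2$. For symmetric $G$, define $\Delta(G)=\max_{v\in C}(-G[v])$.

**Lemma 8.** *Let $G$ have index at most $t$, and let $\delta>0$. With $\mathrm{poly}(n,\|G\|/\delta)$ linear programs we can compute $N\succeq0$ and a number $w\le\delta+4t\Delta(G)$ such that $G+N\succeq0$ and $N[v]\le w$ on $C$.*

**Proof.** If $G\succeq-(\delta/4)I$, take $N=(\delta/4)I$ and $w=\delta$. Otherwise let $v$ be an eigenvector of length $2/\kappa$ for the least eigenvalue. Write $\alpha=-G[v]$, so that $\alpha\ge\delta/\kappa^2$.

We improve $v$ by the method of Frank and Wolfe (1956). Find $u\in C$ minimizing $u^{\mathrm T}Gv$. If this minimum is less than $-2\alpha$, replace $v$ by $v+s(u-v)$ with $s=\alpha/(16\|G\|)\le1$. Expanding the quadratic shows that $\alpha$ increases by at least $\alpha^2/(16\|G\|)$. Since $\alpha\le4\|G\|$, the iteration stops after polynomially many steps.

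At that point $|u^{\mathrm T}Gv|\le2\alpha$ for all $u\in C$. The matrix $N'=Gvv^{\mathrm T}G/\alpha$ therefore satisfies $N'[u]\le4\alpha\le4\Delta(G)$ on $C$. Furthermore, $G+N'$ annihilates $v$ and agrees with $G$ on the hyperplane $u^{\mathrm T}Gv=0$. Its index is thus one less than that of $G$, and $\Delta(G+N')\le\Delta(G)$.

Repeat with $G+N'$. After at most $t$ repetitions we reach the first case. Let $N$ be the sum of all the corrections, and $w$ the sum of their bounds. Each $N'$ has norm at most $\kappa^2\Delta(G)\le4\kappa^2\|G\|$, so all the iteration counts remain polynomial. □

Apply Lemma 8 to each $H_i$ with tolerance $1$, obtaining $N_i$, and put $A_i=H_i+2N_i$. These matrices replace the ones of the same name in Section 3. Then $A_i\succeq\pm H_i$, and $A_i[v]\le a$ on $C$, where $a=38t$. Set

$$\delta=\varepsilon/(6t),\qquad\gamma=\delta/(3at),\qquad\Lambda=\gamma^{-2t-2}.$$

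Start with $Q=0$. Apply Lemma 8 with tolerance $\delta$ to each matrix $H_i+\Lambda Q$. If some call returns $w>5t\delta$, add the corresponding $A_i$ to $Q$ and begin again.

**Lemma 9.** *At most $t$ additions are made.*

**Proof.** Suppose there are additions numbered $0,\dots,t$. Let $G_s$ and $B_s$ be the matrices $H_i$ and $A_i$ of addition $s$. An addition occurs only if $\Delta(H_i+\Lambda Q)>\delta$. So there are vectors $v_s\in C$ with

$$G_s[v_s]+\Lambda\sum_{r<s}B_r[v_s]<-\delta.$$

Hence $G_s[v_s]<-\delta$, and $B_r[v_s]\le4/\Lambda$ for $r<s$. Together with $B_s[v_r]\le a$, this gives

$$\gamma^{2s-2r}B_s[v_r]\le a\gamma^2\qquad\text{for all }r\ne s.$$

For $\alpha\in\mathbb R^{t+1}$, let $v=\sum_r\alpha_r\gamma^{-r}v_r$. Apply (3) with $\theta=\delta/(2a)$, separating the term $r=s$, and use the Cauchy–Schwarz inequality on the other $t$ terms. The result is

$$\gamma^{2s}G_s[v]\le-\frac\delta2\alpha_s^2+\frac{3a}{\delta}\,ta\gamma^2\sum_{r\ne s}\alpha_r^2.$$

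Summing over $s$ gives $\sum_s\gamma^{2s}G_s[v]\le-(\delta/6)\|\alpha\|^2$. Thus $\sum_s\gamma^{2s}G_s$ has index at least $t+1$, contrary to (2). □

When the procedure stops, we have matrices $M_i\succeq0$ with $H_i+M_i\succeq-\Lambda Q$ and $M_i[x]\le5t\delta$ on $P$. Define

$$\Gamma=\Lambda(1+at),\qquad\tilde Q=\frac{I+Q}{1+at},\qquad\tilde f_i(x)=\frac{f_i(x)+M_i[x]-5t\delta}{\Gamma}.$$

On $P$ we have $\tilde Q[x]\le1$ and $f_i-5t\delta\le\Gamma\tilde f_i\le f_i$. The quadratic terms $(H_i+M_i)/\Gamma$ satisfy (2), and each is $\succeq-\tilde Q$.

In coordinates where $\tilde Q=I$, Theorem 6 therefore applies to the functions $\tilde f_i$. Take $\eta=\delta/\Gamma$. Every point feasible for (1) is feasible for the new problem. The output thus satisfies $f_0(x)\le f^*+(5t+1)\delta$ and $f_i(x)\le(5t+1)\delta$ for $i\ge1$.

Finally, $(5t+1)\delta\le\varepsilon$, and both $\Lambda$ and $1/\eta$ are $(2t/\varepsilon)^{O(t)}$. This gives the stated numbers of linear and semidefinite programs, and proves Theorem 2(b). □

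## 5. Polynomial objectives: Proof of Theorem 3

Write $f=f_0$ and $R=R_0$. Assume $R>0$, since otherwise every feasible point is optimal. We construct a $t$-parameter family of convex functions lying above $f$, one of which nearly touches $f$ at an optimum. The construction is the double envelope of Lasry and Lions (1986), applied to the variable $y$ only.

We begin with a change of basis. Assume that the projection of $P$ onto $y$-space has dimension $t\ge1$. If its dimension is smaller we use that dimension in place of $t$, and if it is a point the problem is convex.

With polynomially many linear programs, we find $u_1,\dots,u_t\in P-P$ with the following property. The projection of every vector of $P-P$ is a combination of the projections of the $u_j$, with coefficients in $[-2,2]$. This is the barycentric spanner of Awerbuch and Kleinberg (2008).

Use new coordinates $x=x_0+\sum_jy_ju_j+(0,z)$, choosing $x_0$ so that $y\in[-1,1]^t$ on $P$. Convexity in $z$ is preserved. We evaluate $f$ and its derivatives by substitution, without expanding it in the new coordinates.

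Next we bound derivatives, following Wilhelmsen (1974). Let $p$ have degree at most $d$, with $|p|\le1$ on $P$. The Markov brothers' inequality on a segment gives $|\nabla p(x)^{\mathrm T}(x'-x)|\le2d^2$ for $x,x'\in P$. Since $u_j$ is a difference of two points of $P$, we get $|\partial p/\partial y_j|\le4d^2$ on $P$.

Apply this repeatedly to $f$ minus the midpoint of its range. Every partial derivative of $f$ of order $q\ge1$ in $y$ is then at most $(4d^2)^qR/2$ in absolute value on $P$. By Taylor expansion,

$$\left|\frac{\partial^2f}{\partial y_i\partial y_j}(v,z)\right|\le8ed^4R\le22d^4R\quad\text{if }(y,z)\in P\text{ and }\|v-y\|_1\le\frac1{4d^2}.\tag{12}$$

Suppose for now that we know $\rho$ with $R\le\rho<2R$, and let $L=22td^4\rho$. For $c\in\mathbb R^t$, let $B_c$ be the cube $\|v-c\|_\infty\le1/(8td^2)$. Let $P_c=\{(y,z)\in P:y\in B_c\}$, and define

$$F_c(y,z)=L\|y-c\|^2+\max_{v\in B_c}\big(f(v,z)-L\|v-c\|^2\big).\tag{13}$$

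The function $F_c$ is convex. Taking $v=y$ shows that $F_c\ge f$ on $P_c$.

For $(y,z)\in P_c$, inequality (12) bounds the norm of the Hessian of $f(\cdot,z)$ by $L$ throughout $B_c$. The inner problem in (13) is therefore concave. Solving it approximately gives an approximate value and subgradient of $F_c$. Thus the ellipsoid method, applied in the affine hull of $P_c$, finds in polynomial time a point of $P_c$ minimizing $F_c$ to within $\varepsilon\rho/4$ (Grötschel, Lovász and Schrijver, 1988).

Let $h=1/\lceil7td^2/\sqrt\varepsilon\rceil$. We solve this problem for each $c\in h\mathbb Z^t\cap[-2,2]^t$ with $P_c$ nonempty, and return the point with the least value of $f$. There are at most $(33td^2/\sqrt\varepsilon)^t$ problems.

To prove correctness, let $(y^*,z^*)$ be optimal. Let $g=\nabla_yf(y^*,z^*)$ and $c^*=y^*-g/(2L)$. Since $\|g\|_\infty\le2d^2R$, the grid point $c$ nearest to $c^*$ satisfies

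$$\|c-y^*\|_\infty\le\frac1{22td^2}+\frac1{14td^2}<\frac1{8td^2}.$$

So $(y^*,z^*)\in P_c$. Substitute $v=y^*+s$ in (13), and use $f(v,z^*)\le f^*+g^{\mathrm T}s+\frac L2\|s\|^2$. We obtain

$$\begin{aligned}F_c(y^*,z^*)&\le f^*+\max_s\Big(2L(c-c^*)^{\mathrm T}s-\tfrac L2\|s\|^2\Big)\\&=f^*+2L\|c-c^*\|^2\le f^*+\tfrac12Lth^2\le f^*+\tfrac12\varepsilon R.\end{aligned}$$

The point computed for this $c$ therefore has $f\le f^*+\varepsilon R$.

It remains to find $\rho$. The function $f$ is nonconstant on $P$, so it is nonconstant on the averages of $d$ vertices of $P$, repetitions allowed. Indeed, these points determine a polynomial of degree at most $d$ on the affine hull of $P$. The values of $f$ there are rationals of polynomial size. It follows that $2^{-q}\le R\le2^q$, where $q$ is a computable polynomial in $d$ and the input size.

We try every power of two in this range for $\rho$. We abandon any run that exceeds the time bound, and keep the best feasible point found. This proves Theorem 3. □

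## 6. Dependence on the hypotheses and the parameters

The tolerance in the constraints of Definition 1 cannot be removed. Deciding whether a quadratic of index one takes a nonpositive value on a polytope is NP-hard (Pardalos and Vavasis, 1991). This is the feasibility problem for (1) with $m=t=1$.

It is also not enough to bound the index of each $H_i$ separately. Given a 3SAT formula in $m$ variables, let $P$ be the part of $[0,1]^m$ on which the literals of each clause sum to at least 1. Impose the constraints $x_j(1-x_j)\le0$, each of index one. If the formula is satisfiable, this problem is feasible.

A point of $P$ with $x_j(1-x_j)\le1/8$ for all $j$ has no coordinate in $[1/3,2/3]$, so it rounds to a satisfying assignment. Approximation is therefore NP-hard for a fixed $\varepsilon$. Condition (2) is what brings the exponent down to $O(\log m)$.

On the other hand, (2) does not reduce to a single subspace on which Vavasis's mesh could be used. Take $H_i=I-2e_ie_i^{\mathrm T}$ for $i=1,\dots,n$, where the $e_i$ are the coordinate vectors, and take $H_0=0$. Then (2) holds with $t=1$. Suppose all the $H_i$ are positive semidefinite on a subspace with orthogonal projector $\Pi$. Testing $H_i$ on $\Pi e_i$ gives $\Pi_{ii}\le1/2$, so the subspace has dimension at most $n/2$.

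Finally, both theorems include the problem studied by Vavasis (1992), so his Section 6 applies to them. Unless P = NP, the running time cannot be polynomial in $\log(1/\varepsilon)$ for fixed $t$, nor polynomial in $t$ and $1/\varepsilon$ together.

## 7. Open questions

The main question is whether the factor $\log(m+2)$ can be removed from the exponent in Theorem 2. This would give a fully polynomial scheme for fixed $t$ and unrestricted $m$. The factor arises only because new constraints are enumerated at each level of the tree.

We also do not know whether the exponent $t/2$ in Theorem 3 survives if convexity in $z$ is assumed only inside $P$. The functions (13) evaluate $f$ slightly outside $P$.
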